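# Spurious Poles of the Ho-Kalman Algorithm under an Overestimated Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-trajectory identification procedure of Oymak and Ozay when the order given to the Ho-Kalman algorithm is too large by $k$. For every stable single-input single-output system, we find the limit law of the extra poles as the horizon grows. They form conjugate pairs whose scaled signed distances to the unit circle are independent centered Gaussians, with one further pole inside the circle when $k$ is odd. The identified model is therefore stable with limiting probability $2^{-\lfloor k/2\rfloor}$, and more data does not change this. Along the way, we obtain a Poisson limit for the extreme eigenvalues of Gaussian Hankel matrices.

## 1 Introduction

Oymak and Ozay [1] identify a linear system from one trajectory by estimating its Markov parameters with least squares and passing them to the Ho-Kalman algorithm [2]. The algorithm takes the system order as an input. Their guarantee requires the noise to be smaller than the last retained singular value of the true Hankel matrix. Later bounds on the realization and its poles need similar conditions [3, 4], and methods for unknown order aim to discard singular values below the noise level [5, 6, 7]. Since Hankel singular values can decay very fast [8], such conditions are easily violated. The algorithm then builds some of its states from noise.

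In this paper we ask where the poles of those states lie. Subspace methods are known to return unstable models at times [9], and the experiments in [1] guard against this by clipping the estimated state matrix. When no singular value is discarded, the algorithm computes a Padé approximant, whose poles for pure noise accumulate on the unit circle [10]. We know of no result on the law of the poles when a few extra states are kept.

We determine this law. One extra state is asymptotically harmless for stability, while each extra pair of states is unstable with probability one half, independently of the other pairs.

The proof needs fine information about the edge of the spectrum of a random Hankel matrix. Sen and Virág [11] found the leading-order norm of symmetric random Toeplitz matrices, and Onatski [12] treated rectangular ones. We borrow the frequency thresholding idea of [11] and the extremal problem of Garsia, Rodemich and Rumsey [13]. We then go past the leading order, to the fluctuations of the eigenvalues and of individual eigenvector entries. For this we use the classical Kac-Rice description of high Gaussian peaks [14, 15].

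## 2 Problem Setup

We write $\top$ for transposition without conjugation, $*$ for convolution, and $\rho(\cdot)$ for the spectral radius. Limits are taken as $M\to\infty$, and $\ell=\log M$. The abbreviation w.h.p. means with probability tending to one. The letter $K$ denotes constants independent of $M$ and $N$.

Consider a controllable and observable system of order $n$ with $\rho(A)<1$, scalar input and scalar output:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad x_1=0.$$
As in [1], the variables $u_t\sim\mathcal N(0,\sigma_u^2)$, $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$ are independent. The system and the levels $\sigma_u,\sigma_z>0$, $\sigma_w\ge0$ are fixed. The noise spectrum and its normalization are
$$S_0(\omega)=\sigma_z^2+\sigma_w^2\|C(e^{\mathrm i\omega}I-A)^{-1}\|^2,\qquad S=S_0/\max S_0 .$$

### 2.1 Estimation Procedure

We run the procedure of [1] with horizon $T=2M+1$ and Hankel shape $T_1=T_2=M$. Regressing $y_t$ on $(u_t,\dots,u_{t-T+1})$ for $T\le t<T+N$ gives estimates $\hat g_s$ of $g_s=CA^sB$ for $0\le s<2M$. Form
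$$\hat H^-=(\hat g_{i+j})_{0\le i,j<M},\qquad \hat H^+=(\hat g_{i+j+1})_{0\le i,j<M}.$$
The algorithm is given the order $n+k$. Let the diagonal matrix $\Lambda$ hold the $n+k$ eigenvalues of $\hat H^-$ of largest modulus, and let $W$ hold their orthonormal eigenvectors. The state matrix $\hat A$ returned by Algorithm 1 of [1] is similar to
$$\Lambda^{-1}W^\top\hat H^+W. \tag{2.1}$$

## 3 Results on the Spurious Poles

We begin with the simplest consequence of the main theorem.

**Theorem 3.1.** Fix $k\ge1$. Let $M\to\infty$ with any sample sizes $N\ge M^4$. Then
$$\mathbb P\big(\rho(\hat A)<1\big)\longrightarrow 2^{-\lfloor k/2\rfloor}.$$

The limit does not depend on the system or on the noise levels, and $N$ may grow arbitrarily fast. More data makes the spurious modes weaker, but it does not move their poles.

The main theorem locates all the poles. It involves an absolute constant $\varsigma\in(0.85,0.91)$, defined in (4.1).

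**Theorem 3.2.** In the setting of Theorem 3.1, there are random angles $\omega_1,\dots,\omega_{\lceil k/2\rceil}\in(0,\pi)$ such that w.h.p. the eigenvalues of $\hat A$ consist of the following.

1. There are $n$ eigenvalues that converge in probability to those of $A$.
2. There are $\lfloor k/2\rfloor$ conjugate pairs $\lambda_j,\bar\lambda_j$ with $\lambda_j=e^{\mathrm i\omega_j}+o_P(1)$. The variables
$$M\sqrt{\log M}\,\big(|\lambda_j|-1\big)$$
converge jointly in law to independent $\mathcal N(0,\varsigma^2)$ variables.
3. If $k$ is odd, there is one more eigenvalue. It equals $\cos\omega_{\lceil k/2\rceil}+o_P(1)$ and lies inside the unit circle.

If $S$ is constant, for instance if $\sigma_w=0$, the angles are asymptotically independent, uniform, and independent of the variables in part 2. In general, $S(\omega_j)\to1$ in probability.

Theorem 3.1 follows because each Gaussian in part 2 is negative with probability one half.

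**Remark.** The experiments in [1] clip the singular values of $\hat A$ at $0.99$, a step reported to be rarely active for large $N$ at the true order. For $k\ge2$, part 2 shows that it is active w.h.p.

**Remark.** The theorem also covers a correct order with $k$ very weak modes. Adding a sequence $g'$ to the impulse response changes the law of the data by a relative entropy of at most $(N+T)\sigma_u^2\|g'\|_2^2/(2\sigma_z^2)$. The conclusions are therefore unchanged if $N\|g'\|_2^2\to0$.

## 4 Hankel Noise to Wave Packets: The Edge of the Spectrum

The leading eigenvectors of a noise Hankel matrix turn out to be sinusoids with a deterministic envelope. To describe it, let $\mathbb I=[-\frac12,\frac12]$ and
$$\mu=\sup\{\|h*h\|_2^2:\ h\in L^2(\mathbb I;\mathbb C),\ \|h\|_2=1\}.$$
This is the problem studied in [13], where $\mu=0.68698\ldots$ is computed. We prove the properties we need in Appendix B.

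**Lemma 4.1.** There is a unique nonnegative maximizer $f$. It is even, positive and $C^1$ on $\mathbb I$, and $f(\frac12)^2=\frac12$. Every maximizing sequence approaches the set $\{e^{\mathrm i(\alpha t+\alpha')}f:\alpha,\alpha'\in\mathbb R\}$ in $L^2$.

Put $\Gamma=f*f$, and define the real-linear operator
$$(\mathcal Th)(t)=\mu^{-1}\int_{\mathbb I}\Gamma(t+t')\overline{h(t')}\,dt' .$$
There is a real orthonormal basis $f_0=f,\ f_1\propto tf,\ f_2,\dots$ with $\mathcal Tf_l=\kappa_lf_l$ and
$$\kappa_0=1,\qquad \kappa_1=-\tfrac13,\qquad \textstyle\sum_{l\ge2}|\kappa_l|\le\tfrac16 .$$
The function $f_l$ is even if $\kappa_l>0$ and odd if $\kappa_l<0$. Moreover, $\Gamma(t-t')=\mu\sum_l|\kappa_l|f_l(t)f_l(t')$ on $\mathbb I^2$.

The constant of Theorem 3.2 is
$$\varsigma^2=\sum_{\kappa_l<0}\frac{|\kappa_l|f_l(\frac12)^2}{1-\kappa_l^2}. \tag{4.1}$$
The numerators sum to $(\Gamma(0)-\Gamma(1))/(2\mu)=1/(2\mu)$, so $\frac1{2\mu}\le\varsigma^2\le\frac9{16\mu}$.

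Let $(\xi_s)_{s\in\mathbb Z}$ be a centered stationary Gaussian sequence with spectral density $S$, normalized so that $S\equiv1$ gives standard white noise. Let $\Xi=M^{-1/2}(\xi_{i+j})_{i,j\in\mathbb Z}$, and let $J$ be the shift $Je_i=e_{i+1}$. Write $X$ and $X^+$ for the sections of $\Xi$ and $\Xi J$ on $\{0,\dots,M-1\}$.

Let $E$ be a deterministic $M\times n$ matrix with orthonormal columns whose $i$th row has norm at most $K\beta^i$, for a fixed $\beta\in(0,1)$. It represents the true modes, and $n=0$ is allowed. Put
$$\Pi=I_M-EE^\top,\qquad Y=\Pi X\Pi,\qquad Y^+=\Pi X^+\Pi .$$

**Theorem 4.2.** There are numbers $\ell_M\sim\log M$ with the following property. For fixed $j_0$, w.h.p. the $2j_0$ eigenvalues of $Y$ of largest modulus form consecutive pairs $s_j^+>0>s_j^-$, with $(s_j^+)^2-(s_j^-)^2=o_P(1)$. The variables $(s_j^+)^2/\mu-\ell_M$ converge jointly to the $j_0$ largest points of a Poisson process with intensity $e^{-u}du$. If $S\equiv1$, one can take $\ell_M=\log M+\frac12\log\log M+\text{const}$.

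In particular, the norm of a Gaussian Hankel matrix has Gumbel fluctuations.

Next we describe how the shifted matrix acts on each pair. Let $W_j=[\psi_j^+\ \psi_j^-]$ hold the unit eigenvectors, with suitable signs. Put $\Lambda_j=\operatorname{diag}(s_j^+,s_j^-)$ and $A_j=\Lambda_j^{-1}W_j^\top Y^+W_j$.

**Theorem 4.3.** There are angles $\omega_j$ such that the following hold for $j,j'\le j_0$.

(a) $A_j=\begin{pmatrix}\cos\omega_j&\sin\omega_j\\-\sin\omega_j&\cos\omega_j\end{pmatrix}+o_P(\ell^{-10})$.

(b) $W_{j'}^\top Y^+W_j=O_P(\ell^{3/2}/M)$ for $j\ne j'$.

(c) The variables $\frac12M\sqrt\ell\,(\det A_j-1)$ converge jointly to independent $\mathcal N(0,\varsigma^2)$ variables.

(d) There is a probability density $p_M\le K\sqrt\ell$ on $(0,\pi)$, with distribution function $P_M$, such that the $P_M(\omega_j)$ are asymptotically independent, uniform, and independent of the variables in (c). The density is constant if $S$ is, and $S\to1$ in $p_M$-probability.

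The quantity in (c) measures the difference between the two ends of a wave packet. The envelope $f$ is even, so this difference comes from a random correction to $f$. If the cut in the spectrum splits a pair, only one diagonal entry of the rotation in (a) survives. This explains the role of the parity of $k$.

## 5 Conclusions

We found the limit law of the poles that the Ho-Kalman algorithm creates from noise. With square Hankel matrices, each extra pair of states halves the limiting probability of a stable model.

The result is asymptotic in the horizon, and we expect slow convergence: equation (D.6) contains a stabilizing term that we bound only to relative order $1/\sqrt{\log M}$. We have not treated several inputs or outputs, or rectangular Hankel shapes. It would be useful to know whether an unbalanced shape strengthens that term enough to restore stability.

## Appendix A Proof of the Results on the Spurious Poles

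We first replace the least-squares error by a stationary Gaussian sequence. We then separate the true modes from the noise and apply the results of Section 4.

### A.1 The Least-Squares Error

**Lemma A.1.** Let $\nu^2=\max S_0/(N\sigma_u^2)$. The total variation distance between the laws of $(\hat g_s-g_s)_{0\le s<2M}$ and $(\nu\xi_s)_{0\le s<2M}$ tends to zero.

*Proof.* Scale so that $\sigma_u=1$, and let $U$ be the $N\times T$ regression matrix. The estimation error is $(U^\top U)^{-1}U^\top(\mathsf n+\mathsf e)$. Here $\mathsf n$ is the output due to process and measurement noise, and $\mathsf e$ is the output due to inputs at lags $T$ and higher. The vector $\mathsf n$ is Gaussian and independent of the inputs. Its covariance $\Sigma$ has bounded norm.

The entries of $U^\top U/N$ and $U^\top\Sigma U/N$ are Gaussian quadratic forms of variance $O(1/N)$. Up to $O(1/N)$, their means are the entries of $I$ and of the Toeplitz matrix $\Sigma_0$ with symbol $S_0$. Each entry of $U^\top\mathsf e$ is centered, with variance $O(N\sum_{s\ge T-1}g_s^2)$.

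Given the inputs, $\sqrt N$ times the error is therefore Gaussian. Its mean has norm $o_P(1)$, and its covariance is within $O_P(T/\sqrt N)$ of $\Sigma_0$ in Frobenius norm. Since $\Sigma_0\succeq\sigma_z^2I$, the Gaussian relative entropy formula and Pinsker's inequality finish the proof. ∎

### A.2 Proof of Theorem 3.2

By Lemma A.1 we may assume
$$\hat H^-=H^-+\epsilon X,\qquad \hat H^+=H^++\epsilon X^+,\qquad \epsilon=\nu\sqrt M=O(M^{-3/2}).$$
By (C.5) below, $\|X\|$ and $\|X^+\|$ are $O(\sqrt\ell)$ w.h.p.

Let $\mathcal O$ have rows $CA^i$ for $0\le i<M$, and take $E=\mathcal O(\mathcal O^\top\mathcal O)^{-1/2}$. Its rows decay geometrically. Since $H^\pm$ are symmetric, $H^\pm=EH_0^\pm E^\top$. The matrices $H_0^\pm$ and $(H_0^-)^{-1}$ are bounded, and $A_0=(H_0^-)^{-1}H_0^+$ is similar to $A$.

An orthogonal change of basis of the form $I+O(\epsilon\sqrt\ell)$ block-diagonalizes $\hat H^-$ along $\operatorname{ran}E\oplus\operatorname{ran}\Pi$. In that basis,
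$$\hat H^-=\begin{pmatrix}H_0^-+O(\epsilon\sqrt\ell)&0\\0&\epsilon Y+O(\epsilon^2\ell)\end{pmatrix},\qquad 
\hat H^+=\begin{pmatrix}H_0^++O(\epsilon\sqrt\ell)&O(\epsilon\sqrt\ell)\\O(\epsilon\sqrt\ell)&\epsilon Y^++O(\epsilon^2\ell)\end{pmatrix}.$$

By Theorem 4.2, w.h.p. each $s_j^\pm$ is at least $1/\ell$ away from the other eigenvalues of $Y$. The perturbation therefore moves its eigenvector by $O(\epsilon\ell^2)$. The algorithm keeps the first block and the first $\lfloor k/2\rfloor$ pairs. If $k$ is odd, it also keeps one member of the next pair.

In (2.1), the two blocks coupling signal and noise are $O(\epsilon\sqrt\ell)$ and $O(1)$. A diagonal similarity makes both $O(M^{-0.7})$. By Theorem 4.3(b), $\hat A$ is then w.h.p. similar to a matrix with off-diagonal blocks $O(M^{-0.7})$. Up to $O(M^{-1.4})$, its diagonal blocks are
$$A_0,\ A_1,\ \dots,\ A_{\lfloor k/2\rfloor},$$
followed, for odd $k$, by one diagonal entry of $A_{\lceil k/2\rceil}$.

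Eigenvalues of bounded matrices of fixed size depend on the entries in a Hölder continuous way. So the eigenvalues of $\hat A$ match those of these blocks up to a negative power of $M$. This gives part 1.

By Theorem 4.3(d), w.h.p. the angles are at least $1/\ell$ from each other and from $0$ and $\pi$. Hence $1-|\cos\omega_j|\ge1/(K\ell^2)$. Together with Theorem 4.3(a), this gives part 3.

Let $\lambda_j$ be the eigenvalue near $e^{\mathrm i\omega_j}$. At this point, the resolvents of the other diagonal blocks have norm $O(\ell^2)$. Taking a Schur complement shows that $\lambda_j$ is an eigenvalue of $A_j+O(M^{-1.3})$. By Theorem 4.3(a), $A_j$ has nonreal eigenvalues and an eigenbasis with bounded condition number. The Bauer-Fike theorem gives
$$|\lambda_j|^2=\det A_j+O(M^{-1.3}).$$
Parts (c) and (d) of Theorem 4.3 complete the proof. ∎

## Appendix B Proof of Lemma 4.1

Constant functions give $\mu\ge2/3$. With the Plancherel normalization, $\|h*h\|^2=\int|\hat h|^4\le\sup|\hat h|^2$ for unit $h$.

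**Compactness.** After modulation, a maximizing sequence therefore has a subsequence with a nonzero weak limit. Let $p$ be the squared norm of this limit. The Fourier transforms converge pointwise, so the Brezis-Lieb lemma gives $\mu\le\mu(p^2+(1-p)^2)$. Thus $p=1$ and the convergence is strong. Taking absolute values gives a nonnegative maximizer $f$.

**Symmetry.** Split $f$ into its even and odd parts, so that $|\hat f|^2=|\hat f_e|^2+|\hat f_o|^2$. Maximality forces equality in the $L^2$ triangle inequality for this sum, so $|\hat f_o|^2$ is a multiple of $|\hat f_e|^2$. Evaluating at zero gives $f_o=0$.

The Euler-Lagrange equation is now
$$f*f*f=\mu f\quad\text{on }\mathbb I. \tag{B.1}$$
It shows that $f$ is continuous on $\mathbb I$ and that its zero set is both open and closed there. Hence $f>0$.

**Uniqueness.** For a real even unit function $s$, let $\mathcal K_s$ be the positive operator on $L^2(\mathbb I)$ with kernel $(s*s)(t-t')$. Its trace is $1$. Its trace on the even functions is $\frac12+\frac14(\int s)^2\le\frac34$. Taking $s=f$ and using (B.1) gives $(\int f)^2\ge2/3$.

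Suppose there were two nonnegative maximizers. Write them as $\sqrt p\,s\pm\sqrt{1-p}\,h$, with $s,h$ even and orthonormal. The last bound gives $2/3\le p<1$. Put $m=\|s*h\|^2$. Adding and subtracting their equations (B.1), and pairing with $s$ and $h$, gives
$$p\|s*s\|^2+3(1-p)m=\mu=3pm+(1-p)\|h*h\|^2 .$$
The second equality gives $\mu/3\le m\le\mu/2$. The first then gives
$$\|s*s\|^2+m=\frac{\mu+(4p-3)m}{p}\ge\frac54\mu>\frac34 .$$
This contradicts the bound on the even trace of $\mathcal K_s$.

Any complex maximizer $h$ thus has $|h|=f$, and it is continuous by its own Euler-Lagrange equation. Equality in $|h*h|\le f*f$ forces its phase to be affine.

**Regularity and spectrum.** By the Riesz rearrangement inequality and uniqueness, $f$ is symmetric decreasing. Hence $\hat f(\omega)=O(1/|\omega|)$, and (B.1) gives $f\in C^1(\mathbb I)$.

Multiplying (B.1) by $t$ gives $\mathcal K_f(tf)=\frac\mu3tf$. The remaining eigenvalues of $\mathcal K_f/\mu$ sum to $1/\mu-4/3\le1/6$. On real functions, $\mathcal T$ is $\mathcal K_f/\mu$ composed with reflection. This and Mercer's theorem give the spectral claims.

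Finally, differentiating (B.1) gives
$$\mu f'=\mathcal K_ff'+f(\tfrac12)\big(\Gamma(t+\tfrac12)-\Gamma(t-\tfrac12)\big).$$
Pairing with $tf$ yields $f(\frac12)^2-1=-f(\frac12)^2$. ∎

## Appendix C Locating the Extreme Eigenvalues

We first study the peaks of a matched filter. We then show that they determine the extreme eigenvalues.

### C.1 Peaks of the Matched Filter

Let $t_i=(i-\frac{M-1}2)/M$. For $\theta=(\omega,\varphi)$, put $\chi_i=e^{\mathrm i(M\omega t_i+\varphi)}$. The *envelope* of $h\in\mathbb C^M$ is the step function equal to $\sqrt M\chi_ih_i$ on the cell centered at $t_i$. This is an isometry into $L^2(\mathbb I)$, where we use the real inner product.

Let $f_M$ be the normalized step function sampled from $f$, extended to $t_{-1}$ and $t_M$ by its end values. Let $v=v_\theta$ be the vector with envelope $f_M$. Define
$$\phi_\theta=(\mu M)^{-1/2}\,\overline{v*v},\qquad Z(\theta)=\operatorname{Re}\sum_s\overline{\phi_\theta(s)}\,\xi_s=\mu^{-1/2}\operatorname{Re}\,v^\top Xv .$$
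Then $\phi_\theta(i+j)=(\mu M)^{-1/2}\chi_i\chi_j\big(\Gamma(t_i+t_j)+O(1/M)\big)$. Derivatives of $Z$ are taken in the variables $(M\omega,\varphi)$.

A *peak* is a critical point of $Z$ with $\varphi\in\mathbb R/\pi\mathbb Z$, $\omega\in[M^{-1/2},\pi-M^{-1/2}]$ and height $a=Z(\theta)>0$. Its *residual* is
$$b=F-a\sqrt\mu f_M,\qquad F(t_i)=\sqrt M\chi_i\overline{(\Xi v)_i},\quad -1\le i\le M .$$
We regard $b$ as an element of $L^2(\mathbb I)\oplus\mathbb C^2$, with end values $b(t_0)$ and $b(t_M)$.

**The conditional law.** The covariances of $\xi$ decay geometrically and $f$ has bounded variation. Riemann sums and summation by parts give, uniformly,
$$\mathbb EF(t)\overline{F(t')}=S(\omega)\Gamma(t-t')+O(M^{-1}),\qquad \mathbb EF(t)F(t')=O(M^{-1/2}).$$
Likewise, the covariances of $F$, $Z$ and its derivatives at frequencies at least $M^{-1/2}$ apart are $O(M^{-1/2})$.

The three components of $(Z,\nabla Z)$ are multiples of $\operatorname{Re}\sum_iF(t_i)f_M(t_i)$, $\operatorname{Im}\sum_it_iF(t_i)f_M(t_i)$ and $\operatorname{Im}\sum_iF(t_i)f_M(t_i)$. Condition on $(Z,\nabla Z)(\theta)=(a,0)$. By Lemma 4.1, $b$ is then Gaussian with mean $O(aM^{-1/2})$. Its covariance kernel is within $O(M^{-1/2})$ of that of $\sqrt{S(\omega)}\,b_\infty$, where
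$$b_\infty=\sum_{l\ge1}\sqrt{\mu|\kappa_l|}\,(\gamma_l+\mathrm i\gamma_l')f_l .$$
Here $\gamma_1'=0$, and the other coefficients are independent $\mathcal N(0,\frac12)$. The conditional Hessian of $Z$ is $-a\mathsf H+O_P(1)$, with $\mathsf H=\operatorname{diag}(\mu^{-1}\int t^2\Gamma^2,\,4)$.

**The intensity.** By the Kac-Rice formula [14], the expected sum of a nonnegative weight $\Phi$ over critical points is
$$\int \mathbb E\big[\,|\det\nabla^2Z|\,\Phi\mid\nabla Z(\theta)=0\big]\;p_{\nabla Z(\theta)}(0)\,d\theta .$$
For $\Phi$ supported on $\ell/2\le a^2\le2\ell$, inserting the Gaussian densities gives
$$\mathbb E\sum_{\text{peaks}}\Phi=(1+o(1))\iiint p_M(\omega)\frac a{\sqrt{\ell_*}}\,e^{-u/S(\omega)}\,\mathbb E[\mathsf w\Phi\mid Z=a,\nabla Z=0]\,du\,d\omega\,\frac{d\varphi}\pi . \tag{C.1}$$
In this formula:

- $u=a^2-\ell_*$.
- $\mathsf w=|\det\nabla^2Z|/\det(a\mathsf H)$, which tends to $1$ uniformly in every $L^p$, $p<\infty$.
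- $p_M=c_0M\sqrt{\ell_*}\,S^{-3/2}e^{-\ell_*/S}$, for an absolute constant $c_0$.
- $\ell_*$ is the large solution of $\int_0^\pi p_M=1$.

Near a maximum $\omega_*$ of $S$ we have $1/S\le1+K(\omega-\omega_*)^2$. It follows that $\ell_*=\ell+O(\log\ell)$ and
$$p_M\le K\sqrt\ell\,e^{-\ell_*(1/S-1)}. \tag{C.2}$$

**Lemma C.1.** For fixed $R$, the points $(u,P_M(\omega),b)$ of the peaks with $|u|\le R$ converge to a Poisson process with intensity $e^{-u}du\otimes\mathrm{Unif}[0,1]\otimes\mathrm{Law}(b_\infty)$.

*Proof.* Apply Kac-Rice to $m$-tuples of peaks whose frequencies are at least $M^{-1/2}$ apart. The cross covariances are $O(M^{-1/2})$ and the heights are $O(\sqrt\ell)$, so the joint density factorizes up to $1+o(1)$. The residuals converge to independent copies of $b_\infty$, because their covariance kernels converge uniformly as $S(\omega)\to1$. By (C.2), the excluded frequency tuples have vanishing $p_M^{\otimes m}$ measure. So the intensity of separated $m$-tuples converges to the $m$-fold product of the stated intensity.

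Next we exclude close pairs. Under the conditioning, $Z$ is an unconditioned copy of itself plus a regression term. Near a conditioned peak $\theta_0$, this term is $a\mathcal G(\theta-\theta_0)+O_P(1)$ in $C^2$, where
$$\mathcal G(\omega,\varphi)=\mu^{-1}\cos(2\varphi)\int\Gamma(t)^2\cos(M\omega t)\,dt .$$
The function $\mathcal G$ has a unique nondegenerate maximum, of value $1$, and decays as $M|\omega|\to\infty$.

The unconditioned copy is $O_P(1)$ in $C^2$ where $M|\omega-\omega_0|$ is bounded. By a Gaussian union bound, it is w.h.p. below $0.8\sqrt\ell$ on $|\omega-\omega_0|\le M^{-1/2}$. Hence w.h.p. this window contains no second peak with $|u|\le R$.

So the expected number of non-isolated peaks vanishes, and the isolated peaks have Poisson factorial moments in the limit. ∎

**The tilted law.** Let $\mathcal R=(1-\mathcal T)^{-1}$ on the real orthogonal complement of $f$, with $\mathcal Rf=0$. Point values of $\mathcal Rb$ mean those of $b+\mathcal T\mathcal Rb$. Define
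$$Q(b)=\frac2\mu\langle b,\mathcal Rb\rangle,\qquad \Delta(b)=\frac{f(\frac12)}{\sqrt\mu}\operatorname{Re}\big[\mathcal Rb(\tfrac12)-\mathcal Rb(-\tfrac12)\big].$$
Both are continuous on $L^2\oplus\mathbb C^2$, and
$$Q(b_\infty)=\sum_{l\ge1}\Big(\frac{2|\kappa_l|}{1-\kappa_l}\gamma_l^2+\frac{2|\kappa_l|}{1+\kappa_l}\gamma_l'^2\Big),\qquad 
\Delta(b_\infty)=\sqrt2\sum_{\kappa_l<0}\frac{\sqrt{|\kappa_l|}f_l(\frac12)}{1+|\kappa_l|}\gamma_l . \tag{C.3}$$
Since $\gamma_1'=0$, the coefficients that occur in $Q(b_\infty)$ are summable and at most $\frac12$. So $\mathbb Ee^{Q(b_\infty)}<\infty$, and we may tilt the law of $b_\infty$ by $e^Q$.

Under the tilted law, the $\gamma_l$ remain independent centered Gaussians. For $\kappa_l<0$, the variance of $\gamma_l$ becomes $\frac{1+|\kappa_l|}{2(1-|\kappa_l|)}$. Therefore
$$\Delta\sim\mathcal N(0,\varsigma^2)\quad\text{under the tilted law.} \tag{C.4}$$

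### C.2 From Peaks to Eigenvectors

Below, $\eta=\eta(\delta)$ tends to zero with $\delta$. Constants multiplying $\eta$ do not depend on $\delta$.

**Lemma C.2.** For each small $\delta>0$, w.h.p. there is a family of peaks $\theta_c$, of heights $(1+O(\eta))\sqrt\ell$, that contains every peak with $a^2\ge(1-\delta/2)\ell$. Each has a number $s_c>0$ and a unit vector $\psi_c$ with the following properties.

(i) In terms of the frequency, height and residual of $\theta_c$,
$$s_c^2/\mu=a^2+Q(b)+O(\eta\|b\|^2)+o(1),\qquad \|(Y^+-e^{\mathrm i\omega}Y)\psi_c\|\le M^{-\delta}.$$
In $L^2$, the envelope of $\psi_c$ is $f_M+(a\sqrt\mu)^{-1}\big(\mathcal Rb+O(\eta\|b\|)+o(1)\big)$.

(ii) Every eigenvalue of $Y$ of modulus at least $(1-\delta/2)\sqrt{\mu\ell}$ is within $M^{-\delta}$ of some $\pm s_c$.

(iii) Suppose $s_c\ge(1-\delta/4)\sqrt{\mu\ell}$ and $s_c$ is at least $1/\ell$ from all other $s_{c'}$. Then exactly one eigenvalue lies within $M^{-\delta}$ of each of $\pm s_c$. Their eigenvectors can be signed so that $\|(\psi^++\mathrm i\psi^-)/\sqrt2-\psi_c\|\le M^{-\delta}$.

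*Proof.* **Step 1: thresholding.** For $q\in\mathbb Z/2M\mathbb Z$, let $\hat\xi_q$ be the unitary Fourier coefficients of $(\xi_s)_{0\le s<2M}$, and let $d_q=M^{-1/2}(e^{\mathrm i\pi qj/M})_{0\le j<M}$. Then
$$X=\frac1{\sqrt2}\sum_q\hat\xi_qd_qd_q^\top,\qquad \sum_qd_q\bar d_q^\top=2I,\qquad |d_q^\top\bar d_{q'}|\le\frac K{1+|q-q'|}, \tag{C.5}$$
with circular distance. The matrix $X^+$ has the same expansion with extra factors $e^{\mathrm i\pi q/M}$. Any partial sum has norm at most $\sqrt2$ times its largest $|\hat\xi_q|$, and w.h.p. all $|\hat\xi_q|\le2\sqrt\ell$.

The *energy* of a set of indices is the sum of $|\hat\xi_q|^2$ over it. Since $S\le1$, a fixed set of boundedly many indices in $(0,M)$ has energy above $\tau\ell$ with probability at most $M^{-\tau+o(1)}$.

Call $q$ *large* if $|\hat\xi_q|\ge\delta\sqrt\ell/10$. Join large indices at distance at most $\ell$, and call the components *clusters*. Call a cluster *heavy* if its energy is at least $(1-4\delta)\ell$. There are only $M^{1+o(1)}$ candidate clusters of any bounded size. First-moment bounds therefore give the following, w.h.p.

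- Each window of length $M^{\delta^2/400}$ holds $O_\delta(1)$ large indices, and none is that close to $0$ or $M$.
- Every cluster has energy at most $(1+\delta)\ell$.
- There are at most $M^{5\delta}$ heavy clusters, all at least $M^{2/3}$ away from $0$ and $M$.
- Within distance $M^{40\delta}$ of a heavy cluster, every other index has $|\hat\xi_q|^2\le45\delta\ell$.

By the first item and (C.5), the entries of the Gram matrix of the large $d_q$ that join different clusters have absolute row sums $o(1)$. The norm of a partial sum in (C.5) depends on the $d_q$ only through the square root of their Gram matrix. So a union of clusters has norm at most the largest norm of a single one, plus $o(\sqrt\ell)$.

Call a cluster *high* if its partial sum has norm at least $(1-2\delta)\sqrt{\mu\ell}$. Removing the high clusters from $X$ leaves norm at most $(1-\delta)\sqrt{\mu\ell}$.

**Step 2: the shape of a high cluster.** Take envelopes at a frequency in the cluster. Its partial sum, followed by conjugation, is within $o(1)$ of an operator $h\mapsto\int G(t+t')\overline{h(t')}\,dt'$. Here $G$ is a trigonometric polynomial whose squared norm on $[-1,1]$ is the energy of the cluster. This operator has norm
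$$\sup_{\|h\|=1}\Big|\int G\,\overline{h*h}\Big|\le\sqrt\mu\,\|G\| .$$
So high clusters are heavy. With Step 1, this shows that for any unit vector $h$,
$$\|Xh\|\ge(1-\delta/2)\sqrt{\mu\ell}\quad\Longrightarrow\quad|d_q^\top h|\ge M^{-3\delta}\text{ for some $q$ in a high cluster.} \tag{C.6}$$

Fix a high cluster $c\subset(0,M)$. Its *band* is its $M^{40\delta}$-neighborhood. The norm bound above is nearly attained. By Lemma 4.1, there is a $\theta_0$ such that the Fourier coefficients of $\xi-\sqrt\ell\,\phi_{\theta_0}$ are $O(\eta\sqrt\ell)$ throughout the band.

The coefficients of $\phi_\theta$ and of its first two derivatives are $O((1+|q-M\omega/\pi|)^{-2})$. This is because each is a sum of convolutions of two sequences with envelopes of bounded variation. On the inner half of the band, we thus have $Z/\sqrt\ell=\mathcal G(\cdot-\theta_0)+O(\eta)$ in $C^2$.

This region therefore contains exactly one peak $\theta_c$ of height close to $\sqrt\ell$, and we may replace $\theta_0$ by $\theta_c$. Applying (C.6) to $v_\theta$ shows that every peak with $a^2\ge(1-\delta/2)\ell$ lies in such a region, so it is one of the $\theta_c$.

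**Step 3: the local eigenvector.** Let $X_c$ be the sum (C.5) over the band, and put $\mathcal Xh=\overline{X_ch}$. This is a self-adjoint real-linear map. On envelopes at $\theta_c$,
$$\mathcal X=a\sqrt\mu\,(\mathcal T+O(\eta)),\qquad \mathcal Xf_M=a\sqrt\mu f_M+b+O(M^{-\delta}),\qquad\langle b,f_M\rangle=0 .$$
Let $s_c$ and $\psi_c$ be its top eigenvalue and eigenvector. Then $\mathrm i\psi_c$ has eigenvalue $-s_c$, and all other eigenvalues have modulus at most $(\frac13+O(\eta))s_c$.

The resolvent at $s_c$ of the compression of $\mathcal X$ to $f_M^\perp$ is $(a\sqrt\mu)^{-1}(\mathcal R+O(\eta))$. The Schur complement formula now gives the two expansions in (i).

**Step 4: localization in frequency.** Let $\langle q\rangle$ be one plus the distance from $q$ to the integer nearest $M\omega_c/\pi$. Define
$$\|h\|_\star^2=\sum_q\langle q\rangle^{1/2}|d_q^\top h|^2 .$$
The Gram matrix in (C.5) is bounded on this weighted sequence space, by the argument of [16]. Indeed, conjugating it by $\langle q\rangle^{1/4}$ changes its entries by at most
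$$K\,\frac{|(\langle q\rangle/\langle q'\rangle)^{1/4}-1|}{1+|\langle q\rangle-\langle q'\rangle|},$$
and this kernel passes Schur's test with the weight $\langle q\rangle^{-1/2}$.

In the band, $|\hat\xi_q|\le K\sqrt\ell(\eta+\langle q\rangle^{-2})$. Hence $\|\mathcal Xh\|_\star\le K\sqrt\ell\,(\eta\|h\|_\star+\|h\|)$. For real $s$ with $|s|\ge\sqrt{\mu\ell}/2$, it follows that
$$\|h\|_\star\le K\big(\|h\|+\|(s-\mathcal X)h\|_\star\big). \tag{C.7}$$
In particular, $\|\psi_c\|_\star\le K$.

By (C.5) and Cauchy-Schwarz, $\|E^\top h\|\le KM^{-1/4}\|h\|_\star$ and $\|(X^+-e^{\mathrm i\omega_c}X)h\|\le K\sqrt\ell M^{-1/4}\|h\|_\star$. This completes (i). In the same way,
$$\|Y\operatorname{Re}h-\operatorname{Re}\mathcal Xh\|\le K\sqrt\ell\,M^{-10\delta}\|h\|_\star,\qquad |\psi_c^\top\psi_c|\le KM^{-1/8}. \tag{C.8}$$
So $\sqrt2\operatorname{Re}\psi_c$ and $\sqrt2\operatorname{Im}\psi_c$ are nearly unit vectors. They satisfy the eigenvalue equations of $Y$ for $s_c$ and $-s_c$, with errors at most $M^{-9\delta}$.

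**Step 5: there are no other eigenvectors.** Let $\mathcal E$ be the real span of the eigenvectors in (ii). By (C.6), $\dim\mathcal E\le M^{6\delta}$.

For $q\in c$, let $h'$ be the component of $\bar d_q$ orthogonal to $\psi_c$ and $\mathrm i\psi_c$. Then $\|h'\|_\star=O_\delta(\ell)$. Given a unit eigenvector $\psi\in\mathcal E$ with eigenvalue $s$, solve $(s-\mathcal X)h=h'$ in that orthogonal complement, and do the same for $\mathrm ih'$. Equations (C.7) and (C.8) give $|\psi^\top h'|\le M^{-9\delta}$.

For any unit $\psi\in\mathcal E$, this implies $|\psi^\top h'|\le M^{-6\delta}$. By (C.6), every unit $\psi\in\mathcal E$ therefore has $|\psi^\top\psi_c|\ge M^{-3\delta}/2$ for some $c$.

On the other hand, suppose $\psi$ is a unit combination of eigenvectors whose eigenvalues are at least $r$ away from $\pm s_c$. Step 4 gives $|\psi^\top\psi_c|\le2M^{-9\delta}/r$. Comparing the two bounds proves (ii).

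Under the hypothesis of (iii), the same comparison applies to the spectral subspace within $1/(2\ell)$ of $\pm s_c$. No nonzero vector in it is orthogonal to both $\operatorname{Re}\psi_c$ and $\operatorname{Im}\psi_c$, so its dimension is at most two. The two approximate eigenvectors of Step 4 then give (iii). ∎

### C.3 Proof of Theorem 4.2

Let $\delta\to0$ so slowly that Lemma C.2 still holds w.h.p. and $M^{-\delta}$ is smaller than every fixed negative power of $\ell$.

We first show that a low peak cannot reach the edge through a large $Q(b)$. By (C.3), the convergence of the conditional covariances, and Hölder's inequality,
$$\mathbb E\big[\mathsf w\,e^{1.5(Q(b)+K\eta\|b\|^2)}\,\big|\,Z=a,\nabla Z=0\big]\le K .$$
Splitting at $S=0.8$ and using (C.2) gives $\int p_Me^{\tau/S}\le Ke^{1.25\tau}$ for $0\le\tau\le\ell_*/2$.

By (C.1) and Markov's inequality, the expected number of peaks in the family with $u<-R'$ and $s_c^2/\mu\ge\ell_*-R$ is at most
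$$K\int_{R'}^\infty e^{1.25\tau}e^{-1.5(\tau-R-1)}\,d\tau .$$
This vanishes as $R'\to\infty$. So does the expected number with $u>R'$.

Lemmas C.1 and C.2(i) now show that the points $(s_c^2/\mu-\ell_*,P_M(\omega_c),b_c)$ converge to a Poisson process. It is the image of the process in Lemma C.1 under $u\mapsto u+Q(b)$, so its intensity is
$$e^{-u}du\otimes\mathrm{Unif}[0,1]\otimes e^{Q(b)}\,\mathrm{Law}(b_\infty)(db). \tag{C.9}$$
Its points have distinct first coordinates, so parts (ii) and (iii) of Lemma C.2 apply. This proves the theorem with $\ell_M=\ell_*+\log\mathbb Ee^{Q(b_\infty)}$. The formula for $S\equiv1$ follows from the definition of $\ell_*$. ∎

The product form of (C.9) has a further consequence. The marks $(P_M(\omega_j),b_j)$ of the leading pairs are asymptotically independent. Each consists of a uniform variable and an independent residual with the tilted law.

## Appendix D Action of the Shifted Hankel Matrix

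Theorem 4.3(c) needs the end entries of the eigenvectors, which the $L^2$ estimates above do not control. We obtain them by averaging over the frequency of the peak.

Put $\varpi_i=\beta^i+\mathbf 1\{i\ge M-1\}$ for $-1\le i\le M$. Write $\xi^{(i)}=M^{-1/2}(\xi_{i+j})_{0\le j<M}$. For each fixed $m\ge0$,
$$\mathbb E\|Y^m\xi^{(i)}\|^2\le K_m\quad\text{uniformly in }i. \tag{D.1}$$
To see this, expand by Wick's formula over index paths starting at $i$. The first factor of each pair allows $O(M)$ choices of the next index. At the second factor, the absolute covariances sum to $O(1)$ over the next index. The absolute row sums of $\Pi$ are bounded. The resulting $O(M^{m+1})$ cancels the normalization.

### D.1 End Values of the Eigenvectors

Fix one of the leading pairs, with peak $\theta$, height $a$ and residual $b$. Put
$$\psi=(\psi^++\mathrm i\psi^-)/\sqrt2,\qquad r_i=\sqrt M\chi_i\overline{(\Xi\psi)_i}.$$

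**Lemma D.1.** We have
$$\sum_i\varpi_i|r_i|=O_P(\sqrt\ell),\qquad \sum_{i=0}^{M-1}\beta^i|r_{i+1}-r_i|=o_P(1),\qquad |r_M|^2-|r_0|^2=2a\mu\Delta(b)+o_P(\sqrt\ell).$$

*Proof.* **A planted model.** By Section C.3, we may restrict to $|a^2-\ell_*|\le R$. Draw $\omega$ from $p_M$, restricted to the range of peak frequencies. Independently draw $\varphi$ and $a^2\in[\ell_*-R,\ell_*+R]$ uniformly. Then condition $\xi$ on $(Z,\nabla Z)(\theta)=(a,0)$.

By (C.1) and Cauchy-Schwarz, an event of probability $p$ in this model occurs at some actual peak of such a height with probability $O_R(\sqrt p)$. It therefore suffices to work in the planted model, on the event that $\theta$ is one of the peaks in Lemma C.2 and satisfies (i) and (iii).

By Gaussian regression, $\xi$ equals an unconditioned copy $\zeta$, independent of $(\theta,a)$, plus a correction. Thus
$$\Xi=\Xi_\zeta+P,\qquad P=2\operatorname{Re}(\alpha_0P_0+\alpha_1P_1),\qquad\alpha_0=a+O_P(1),\quad\alpha_1=O_P(1).$$
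For $m=0,1$, the matrix $P_m$ depends only on $\theta$ and has entries
$$(M\sqrt\mu)^{-1}\chi_i\chi_j\big((t_i+t_j)^m\,\Gamma(t_i+t_j)+O(1/M)\big).$$
We use the same letters for the $M\times M$ sections. For any $h$ that does not depend on $\theta$, Parseval's identity in each row and (C.2) give
$$\mathbb E_\theta\big(\|P_mh\|^2+\|\bar P_mh\|^2\big)\le K\sqrt\ell\,\|h\|^2/M. \tag{D.2}$$

**The noise term.** We claim that
$$\sum_i\varpi_i\,|\zeta^{(i)\top}(\psi-v)|=o_P(M^{-1/2}). \tag{D.3}$$
Let $h$ be $\psi^+$ or $\psi^-$, with eigenvalue $s$. Let $h_0$ be $\sqrt2\operatorname{Re}v$ or $\sqrt2\operatorname{Im}v$ accordingly.

Up to $o_P(1)$, $s^2/\mu$ is $a^2$ plus a function of $(\zeta,\theta)$. Here $a^2$ is uniform and independent of $(\zeta,\theta)$. By Theorem 4.2, $Y_\zeta$ has only $O_P(1)$ eigenvalues in the relevant range. So w.h.p. $s$ is at least $1/\ell$ away from its spectrum.

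Put $V_s=Y_\zeta(s-Y_\zeta)^{-1}$. The eigenvalue equation gives $h=s^{-1}(I+V_s)\Pi Ph$. Hence
$$\zeta^{(i)\top}(h-h_0)=\zeta^{(i)\top}\Big(\frac{Ph_0}s-h_0\Big)+\frac{(P\zeta^{(i)})^\top(h-h_0)}s-\frac{(E^\top\zeta^{(i)})^\top E^\top Ph}s+\frac{(PV_s\zeta^{(i)})^\top h}s .$$
We bound the four terms in turn. All second-moment bounds are uniform in $i$, so they can be summed against $\varpi$. Note that $\operatorname{Cov}\zeta^{(i)}\preceq I/M$.

1. The vector $Ph_0/s-h_0$ has norm $o_P(1)$ and lies in a subspace of bounded dimension determined by $\theta$. So the first term is $o_P(M^{-1/2})$.
2. Since $\|P_m\|_F\le K$, we have $\|P\zeta^{(i)}\|=O_P(\sqrt{\ell/M})$. Also $\|h-h_0\|=o_P(1)$. So the second term is $o_P(M^{-1/2})$.
3. The rows of $P$ have norm $O_P(\sqrt{\ell/M})$, so the third term is $O_P(1/M)$.
4. For the last term, it suffices to show $\sqrt M\|P_mV_s\zeta^{(i)}\|=o_P(1)$.

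To prove this last bound, expand
$$V_s=\sum_{l=1}^7s^{-l}Y_\zeta^l+s^{-7}(s-Y_\zeta)^{-1}Y_\zeta^8 .$$
By (D.1) and (D.2), the $l$th term contributes $O_P(\ell^{1/4-l/2})=o_P(1)$.

In the remainder, $s$ depends on $\theta$, so (D.2) does not apply directly. Let $\mathcal U$ be the set of complex $s'$ with $|s'|\le2\sqrt\ell$ at distance at least $1/(2\ell)$ from the spectrum of $Y_\zeta$. This set does not depend on $\theta$. By the mean value inequality,
$$\|P_m(s-Y_\zeta)^{-1}Y_\zeta^8\zeta^{(i)}\|^2\le K\ell^2\int_{\mathcal U}\|P_m(s'-Y_\zeta)^{-1}Y_\zeta^8\zeta^{(i)}\|^2\,d^2s' .$$
By (D.1) and (D.2), the right side has expectation $O(\ell^{11/2}/M)$. Since $s^{-14}=O(\ell^{-7})$, the remainder is negligible. This proves (D.3).

**Conclusion.** Write $\Xi\psi=\Xi v+P(\psi-v)+\Xi_\zeta(\psi-v)$. The first term contributes $F(t_i)$ to $r_i$, and the third is controlled by (D.3).

By Lemma C.2(i), the second term contributes $(\mathcal T\mathcal Rb)(t_i)+o_P(1)$, uniformly in $i$. Here the part involving $\bar P_0$ vanishes by the Riemann-Lebesgue lemma, because $\mathcal Rb$ is tight in $L^2$ and $M\sin\omega\to\infty$. Therefore
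$$\sum_i\varpi_i\,\big|r_i-a\sqrt\mu f_M(t_i)-b(t_i)-(\mathcal T\mathcal Rb)(t_i)\big|=o_P(1).$$
The functions $f$ and $\mathcal T\mathcal Rb$ have Lipschitz constants $O_P(1)$. The conditional covariance gives $\mathbb E|b(t_i)|^2\le K$ and $\mathbb E|b(t_{i+1})-b(t_i)|^2=o(1)$, uniformly in $i$. Since $f$ is even, all three assertions follow. ∎

### D.2 Proof of Theorem 4.3

Part (a) follows from parts (i) and (iii) of Lemma C.2, which give $Y^+\psi=e^{\mathrm i\omega}s_c\bar\psi+o_P(\ell^{-10})$.

**Part (b).** Extend $\Pi$ by zero to $\mathbb Z$, and put $\Omega=\Pi J-J\Pi$. This matrix is supported on $\{-1,\dots,M\}^2$, with $|\Omega_{ii'}|\le K\varpi_i\varpi_{i'}$. Let
$$L=\Pi\Xi\Omega\Xi\Pi=\sum_{i,i'}\Omega_{ii'}\,\Pi\xi^{(i)}\xi^{(i')\top}\Pi .$$
The Hankel identities $\Xi J=J^\top\Xi$ and $\Xi J^\top=J\Xi$ give $Y^2Y^+-Y^+Y^2=LY-YL^\top$. For an eigenvector $h=\psi_j^\pm$ with eigenvalue $s$, this reads
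$$(Y^2-s^2)Y^+h=sLh-YL^\top h. \tag{D.4}$$

By Lemma D.1, $\sum_i\varpi_i|\xi^{(i)\top}h|=O_P(\sqrt{\ell/M})$. By Theorem 4.2, the distance from $s^2$ to the eigenvalues of $Y^2$ outside the $j$th pair is bounded below in probability. Pairing (D.4) with $\psi_{j'}^\pm$ proves (b).

**Leakage out of a pair.** Let $\Pi_j=I-W_jW_j^\top$ and $R_j=\Pi_jY^+W_j$. Split the spectrum of $Y$ at modulus $|s|/2$. For every vector $h'$, this gives
$$\|(Y^2-s^2)^{-1}\Pi_jh'\|\le O_P(\ell^{-1})\big(\|h'\|+\|Y^2h'\|\big),$$
where the inverse is taken on the range of $\Pi_j$. Applying this to (D.4) and using (D.1) yields
$$\|R_j\|_F=O_P(M^{-1/2}). \tag{D.5}$$

**Parts (c) and (d).** We have $(Y^+)^2-Y^2=\Pi\Xi(J\Pi J^\top-\Pi)\Xi\Pi$, where
$$J\Pi J^\top-\Pi=e_Me_M^\top-e_0e_0^\top-JEE^\top J^\top+EE^\top .$$
By Lemma D.1, $E^\top J^\top\Xi\psi=e^{\mathrm i\omega}E^\top\Xi\psi+o_P(M^{-1/2})$, and both sides have norm $O_P(\sqrt{\ell/M})$. So the contributions of the last two terms to $\|Y^+\psi\|^2-\|Y\psi\|^2$ cancel up to $o_P(\sqrt\ell/M)$.

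Put $\mathsf D=(W_j^\top Y^+W_j)^2-\Lambda_j^2$. Then $\mathsf D=W_j^\top((Y^+)^2-Y^2)W_j-R_j^\top R_j$. Hence $\|\mathsf D\|=O_P(\ell/M)$ and
$$\operatorname{tr}\mathsf D=\frac2M\big(|r_M|^2-|r_0|^2\big)-\|R_j\|_F^2+o_P(\sqrt\ell/M). \tag{D.6}$$
By Lemma D.1 and (D.5), this trace is $4a\mu\Delta(b_j)/M+o_P(\sqrt\ell/M)$. Since $\Lambda_j^2=\mu a^2I+O_P(1)$ and $a\sim\sqrt\ell$,
$$(\det A_j)^2=\det(I+\Lambda_j^{-2}\mathsf D)=1+\frac{4\Delta(b_j)+o_P(1)}{M\sqrt\ell}.$$
By (a), $\det A_j$ is w.h.p. positive. Therefore
$$\tfrac12M\sqrt\ell\,(\det A_j-1)=\Delta(b_j)+o_P(1).$$
Parts (c) and (d) now follow from (C.2), (C.4) and the product form of (C.9). ∎
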